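\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1.1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{condition}{Condition}[section]
\theoremstyle{definition}
\newtheorem{remark}{Remark}[section]
\newtheorem{example}{Example}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Q}{\mathbb Q}
\newcommand{\Z}{\mathbb Z}
\newcommand{\T}{\mathbb T}
\newcommand{\ii}{\mathrm i}
\newcommand{\cB}{\mathcal B}
\newcommand{\cN}{\mathcal N}
\newcommand{\Ob}{\overline\Omega}

\begin{document}
\title{\textbf{Undecidability of the Controllability of Wave Equations with Variable Coefficients in Dimension Four and Higher}}
\author{Claude}
\date{Autonomous unpublished manuscript}
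\maketitle

\begin{abstract}
We prove that no algorithm decides whether a wave equation on the unit ball is exactly controllable from the boundary, or whether it admits the convex weight used in Carleman estimates. For $C^r$ semialgebraic coefficient matrices, $r\ge4$, this holds in every dimension $n\ge4$. In all sufficiently large dimensions it holds within one fixed one-parameter family of scalar polynomial coefficients, and the control time in this family has no computable bound. These polynomials satisfy the sufficient condition of Y.~Liu with its strict inequality replaced by a weak one.
\end{abstract}

\section{Introduction and the Main Results}

Let $\Omega$ be the open unit ball of $\R^n$, and let $A=(a^{ij})$ be a symmetric positive definite matrix with entries in $C^4(\Ob)$. We study the controlled equation
\begin{equation}\label{wave}
\left\{
\begin{array}{ll}
\displaystyle y_{tt}-\sum_{i,j=1}^n\big(a^{ij}y_{x_i}\big)_{x_j}=0&\mbox{in }(0,T)\times\Omega,\\[2mm]
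y=v&\mbox{on }(0,T)\times\partial\Omega,\\[1mm]
y(0)=y_0,\ y_t(0)=y_1&\mbox{in }\Omega .
\end{array}\right.
\end{equation}
It is \emph{controllable in time $T$} if every $(y_0,y_1)\in L^2(\Omega)\times H^{-1}(\Omega)$ can be driven to rest at time $T$ by some $v\in L^2((0,T)\times\partial\Omega)$. It is \emph{controllable} if this holds for some $T$. By duality, this amounts to the boundary observability estimate for the equation with $v=0$. The usual hypothesis for proving that estimate by multipliers or Carleman estimates is the following (see \cite{FYZ,Liu}).

\begin{condition}\label{con}
There is $d\in C^2(\Ob)$, without critical points in $\Ob$, such that
\[
\cB_d(x,\xi):=\sum_{i,j,k,l=1}^n\Big[a^{ik}\big(a^{jl}d_{x_l}\big)_{x_k}-\tfrac12a^{ij}_{x_k}a^{kl}d_{x_l}\Big]\xi_i\xi_j>0
\qquad(x\in\Ob,\ \xi\ne0).
\]
\end{condition}

\begin{remark}\label{facts}
A \emph{ray} is the projection $x(t)$ of a trajectory of the Hamiltonian $\frac12A(x)\xi\cdot\xi$ with $A\xi\cdot\xi=1$. The form $\cB_d$ is the second derivative of $d$ along rays. We use two known facts.
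\begin{itemize}
\item[(F1)] Condition \ref{con} implies that \eqref{wave} is controllable \cite{Yao,FYZ,DZZ}.
\item[(F2)] If a ray stays in $\Omega$ for $0\le t\le T$, then \eqref{wave} is not controllable in time $T$. This follows from the Gaussian beam construction \cite{Ral,MZ}. A beam with quadratic phase suffices, so $C^4$ coefficients are enough.
\end{itemize}
\end{remark}

Condition \ref{con} involves an unknown function, and the geometric control condition of \cite{BLR} involves all rays for an unknown time. One would like a criterion that can be verified from the coefficients. Yao \cite{Yao} gave criteria in terms of sectional curvature. Liu \cite{Liu} proved that a diagonal matrix $A=\operatorname{diag}(a^1,\dots,a^n)$ satisfies Condition \ref{con} whenever
\begin{equation}\label{liu}
a^k_{x_1}<0\quad\mbox{in }\Ob,\qquad 2\le k\le n.
\end{equation}
For polynomials with rational coefficients, \eqref{liu} can be checked by Tarski's algorithm \cite{Tar}.

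We ask whether criteria of this kind can be completed to a verifiable condition that is also necessary. They cannot, even for scalar coefficients that satisfy \eqref{liu} with $\le$ in place of $<$.

\begin{theorem}\label{main}
There is an integer $n_0$ with the following property. Let $n\ge n_0$ and $0<\delta<1$. Then there is a polynomial $a(x,\beta)$ with rational coefficients, quadratic in $\beta$, such that
\[
|a-1|\le\delta,\qquad a_{x_1}\le0\qquad\mbox{on }\Ob\times[0,1],
\]
and there is an algorithm that assigns to each Turing machine $M$ a rational $\beta_M\in(0,1)$, such that for $A=a(\cdot,\beta_M)I$ the following are equivalent:
\begin{itemize}
\item[(i)] $M$ halts on the blank tape;
\item[(ii)] Condition \ref{con} holds;
\item[(iii)] the equation \eqref{wave} is controllable.
\end{itemize}
\end{theorem}

The dimension and the polynomial do not depend on $M$. Only one rational number varies. We record two consequences for the family $A=a(\cdot,\beta)I$, $\beta\in\Q\cap[0,1]$.

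\begin{corollary}\label{cor1}
No algorithm decides from $\beta$ whether \eqref{wave} is controllable, or whether Condition \ref{con} holds. Every decidable sufficient condition for controllability fails for infinitely many $\beta$ for which Condition \ref{con} holds.
\end{corollary}

\begin{corollary}\label{cor2}
There is no computable function $\tau(\beta)$ with positive integer values such that every controllable equation of the family is controllable in time $\tau(\beta)$. Nor is there one such that Condition \ref{con}, whenever it holds, holds with a polynomial $d$ of degree at most $\tau(\beta)$.
\end{corollary}

Our $n_0$ is very large. If the coefficients may be matrices and piecewise algebraic, dimension four is enough. Call a function \emph{semialgebraic} if its graph is given by a finite Boolean combination of polynomial inequalities with integer coefficients. Such a formula can be the input of an algorithm.

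\begin{theorem}\label{four}
Let $n\ge4$ and $r\ge4$ be integers. No algorithm decides, given a symmetric positive definite semialgebraic matrix $A\in C^r(\Ob)$ with $A_{x_1}\le0$, whether \eqref{wave} is controllable. The same is true of Condition \ref{con}.
\end{theorem}

The proof of Theorem \ref{main} has two parts. First we build one polynomial flow on a torus for which it is undecidable whether some orbit stays in a given compact set. Its memory is the monodromy of a linear equation in the complex plane, so the errors of polynomial approximation do not corrupt it. Then we turn the orbits of this flow into rays, and use the weak monotonicity in $x_1$ to expel all other rays. Earlier work and the sources of our tools are discussed in Section \ref{comments}.

\section{Proofs of the Main Results}

\subsection{One automaton with a parameter}

A deterministic Turing machine is \emph{immortal} if it runs forever from some configuration. The initial state and the whole infinite tape are arbitrary. We use Hooper's theorem \cite{Hoo} in the following form: \emph{from a Turing machine $M$ one can compute a one-tape machine $M'$ that is immortal if and only if $M$ does not halt on the blank tape.}

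An \emph{automaton} has finitely many states and six memory units: four stacks and two counters. A stack holds an infinite word in the letters $\pm$. A counter holds an integer in $\{0,\dots,k\}$. The \emph{capacity} $k\ge1$ is a parameter and is not part of the automaton.

The \emph{reading} of a configuration consists of the state, the first letter of each stack, and, for each counter, whether it equals $0$ and whether it equals $k$. For each reading, a finite table either orders a halt or gives a new state and one operation on each unit. The operations are: push a letter, pop a letter, add $\pm1$, or do nothing. The automaton halts if a counter would leave its range.

\begin{lemma}\label{aut}
There are an automaton $U$ and a computable map $M\mapsto k(M)\geq 1$ such that $U$ has an infinite run with capacity $k(M)$ if and only if $M$ does not halt on the blank tape.
\end{lemma}

\begin{proof}
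Add to $M'$ states and letters on which it halts, so that its states, and also its letters, are all the binary words of some fixed length. This does not affect immortality. Let $k(M)$ be the integer whose binary expansion is the complete transition table of $M'$, written in a fixed format. Any contents of the first two stacks now describe a configuration of $M'$. The first stack holds the state, the scanned letter and the right half of the tape, and the second holds the left half.

Consider the following \emph{round}, which does not use the second counter. It pushes end markers on the third and fourth stacks and uses the space above them as a work tape. It lowers the first counter to $0$ and raises it to $k$, counting in binary on the work tape. It has then obtained the table. It performs one step of $M'$ on the first two stacks, or halts if $M'$ does. Counting takes $O(k)$ steps, and the rest takes a number of steps polynomial in $\log k$. So a round begun in its initial state takes at most $Ck$ steps, where $C$ is independent of $M$ and of the memory contents.

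The automaton $U$ performs the round and, in parallel, raises the second counter after every $C$ steps. At the end of the round it enters a state $q_*$. There it lowers the second counter to $0$ and then begins a new round.

Every infinite run reaches $q_*$, since otherwise the second counter overflows. From then on the run consists of complete rounds, so it simulates an infinite run of $M'$. Conversely, an infinite run of $M'$ gives one of $U$ starting from $q_*$.
\end{proof}

\subsection{A polynomial flow}

Write $\T^m=(\R/2\pi\Z)^m$. All trigonometric polynomials below have rational coefficients. Put $\lambda=e^{-2\pi}$, so that $535<\lambda^{-1}<536$.

\begin{proposition}\label{flow}
There are $m$, a vector field $V$ on $\T^m$, a function $p:\T^m\to\R$ and maps $J',J'':\T^m\to\R^4$, all trigonometric polynomials, with the following property. Let $k\ge1$ and $0.9\le\beta\lambda^{-k}\le1.1$.
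\begin{itemize}
\item[(a)] If $U$ has an infinite run with capacity $k$, then some forward orbit of $V$ stays in the set $\{p>0,\ J'=\beta J''\}$.
\item[(b)] Otherwise no forward orbit of $V$ stays in the set $\{p\ge0,\ J'=\beta J''\}$.
\end{itemize}
\end{proposition}

\begin{proof}
\emph{Step 1. Memory as monodromy.} To each memory unit we attach a variable $z\in\C\setminus\{\pm1\}$ and an equation
\begin{equation}\label{conn}
(1-z^2)\,du=R(z,u)\,dz .
\end{equation}
For a stack, $u\in\C$ and $R=1-2\ii zu$. For a counter, $u=(u',u'')\in\C^2$ and $R=(-2\ii zu',\,2\ii zu'')$. When $|z|<1$, let $\hat u$ be the value at $0$ of the solution through $(z,u)$ in the unit disc. We call $\hat u$ the \emph{value} of the unit. If $z$ moves along a path that begins and ends in the disc, and $u$ follows \eqref{conn}, then the change of $\hat u$ depends only on the homotopy class of the path.

Let $\gamma_+$ be the circle $|z-1|=1$, run counterclockwise from $0$, and let $\gamma_-=-\gamma_+$. For a counter,
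\[
u=\big((1-z^2)^{\ii}\hat u',\ (1-z^2)^{-\ii}\hat u''\big).
\]
Hence $u'u''$ is constant, and $\gamma_+$ acts by $(\hat u',\hat u'')\mapsto(\lambda\hat u',\lambda^{-1}\hat u'')$. For a stack,
\begin{equation}\label{sol}
u=(1-z^2)^{\ii}\Big(\hat u+\int_0^z(1-\zeta^2)^{-1-\ii}\,d\zeta\Big).
\end{equation}
By this formula and the symmetry $(z,u)\mapsto(-z,-u)$, the loops $\gamma_\pm$ act by
\[
g_\pm(\hat u)=\lambda\hat u\pm c
\]
for a constant $c\in\C$.

We claim that $c\ne0$. Otherwise the solution with $\hat u=0$ is single-valued on $\C\setminus\{\pm1\}$. By \eqref{sol} it grows at most logarithmically at $\pm1$, so it is entire. But its series $\sum c_jz^{2j+1}$ satisfies $c_0=1$ and $(2j+1)c_j=(2j-1-2\ii)c_{j-1}$, so the radius of convergence is $1$. This proves the claim.

Let $D=\{|u|<2|c|\}$ and $D_\pm=g_\pm(D)$. The discs $D_\pm$ have disjoint closures, contained in $D$. We read a stack value in $D_\pm$ as the letter $\pm$. A component of a counter value is \emph{large} if its modulus lies in $(\frac12,2)$, and \emph{small} if its modulus is less than $\frac1{100}$. We read a large first component as ``the counter is $0$'' and a large second component as ``the counter is $k$''. Small components give the negations.

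An \emph{analog configuration} is a state of $U$ together with six values. It is \emph{active} if every value can be read in this way and $U$ does not halt on the resulting reading. It then has a \emph{successor}, obtained by following the table. A push is $g_\pm$, a pop is $g_\pm^{-1}$ with the sign that was read, and adding $\pm1$ is the action of $\gamma_+^{\pm1}$. An \emph{analog run} is an infinite sequence of active configurations, each the successor of the previous one, with $\hat u'\hat u''=\beta$ for both counters.

\smallskip
\emph{Step 2. An analog run exists if and only if $U$ has an infinite run with capacity $k$.} Given a run of $U$, represent the word $w_0w_1\cdots$ by $c\sum w_j\lambda^j$ and the counter value $j$ by $(\lambda^j,\beta\lambda^{-j})$. This gives an analog run whose values are \emph{standard}, in the following sense. Stack values lie in the compact set $\{c\sum\pm\lambda^j\}\subset D_+\cup D_-$, and counter components have modulus in $[0,2\lambda]\cup[0.9,1.1]$.

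Conversely, take an analog run. A stack value $\hat u\in D$ has an itinerary $w_0w_1\cdots$, possibly finite, defined by $\hat u\in D_{w_0}$, $g_{w_0}^{-1}\hat u\in D_{w_1}$, and so on. A push prepends a letter to it, and a pop deletes its first letter. In an active configuration it is not empty. Extend the initial itineraries arbitrarily to infinite words.

For a counter, write initially $|\hat u'|=t'\lambda^j$ with $j\in\Z$ and $\lambda^{1/2}\le t'<\lambda^{-1/2}$. Then $|\hat u''|=t''\lambda^{k-j}$, and both $t'$ and $t''$ lie in $[\frac1{26},26]$. The operations change $j$ by $0$ or $\pm1$ and preserve $t',t''$. For $t\in[\frac1{26},26]$, the number $t\lambda^l$ exceeds $2$ if $l<0$, is not small if $l=0$, and is not large if $l>0$. So in an active configuration $0\le j\le k$, and the analog reading is that of $j$.

By induction, the run of $U$ from these words and integers has the same readings as the analog run. It is therefore infinite.

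\smallskip
\emph{Step 3. Steering.} Label the states, and separately the non-halting readings, by integers in $[1,L]$. Besides the pairs $(z_j,u_j)$, $1\le j\le6$, we use two real variables $\sigma,\rho$ and a clock $\vartheta\in\T^1$. Let $G$ be the bounded open set of points $(\sigma,\rho,z,u)$ such that, for some state $q$,
\[
|\sigma-q|<\tfrac18,\qquad|\rho|<L+1,\qquad|z_j|<\tfrac18\ \ (1\le j\le 6),\qquad(q,\hat u)\mbox{ is active}.
\]
Choose functions as follows.
\begin{itemize}
\item $f(\sigma,z,u)\in[0,L]$ is continuous. It equals the label of the reading of $(q,\hat u)$ whenever $|\sigma-q|\le\frac14$, all $|z_j|\le\frac14$ and $(q,\hat u)$ is active. This is possible because the sets belonging to different readings have disjoint closures.
\item $h(\rho)\in[0,L]$ is continuous. If $|\rho-\nu|\le\frac14$ for a label $\nu$, it equals the new state ordered by the reading $\nu$.
\item $\Gamma_j(\rho,\vartheta)\in\C$ is smooth, has compact support and vanishes for $\vartheta\in[0,\pi]$. For $|\rho-\nu|\le\frac14$ it does not depend on $\rho$, and during $[\pi,2\pi]$ it traces the loop ($\gamma_\pm^{\pm1}$ or constant) which performs the operation ordered by $\nu$ on unit $j$.
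\item $\alpha_1(\vartheta),\alpha_2(\vartheta)\ge0$ are continuous and supported in $[0,\pi]$ and $[\pi,2\pi]$ respectively. Each has integral $\log(200L+200)$.
\end{itemize}
Consider a curve with $\vartheta=t$, starting in $G$ at $t=0$, along which \eqref{conn} holds for each unit and
\begin{equation}\label{steer}
\dot\rho=\alpha_1(f-\rho)+e,\qquad\dot\sigma=\alpha_2(h-\sigma)+e',\qquad\dot z_j=\partial_\vartheta\Gamma_j+\Gamma_j-z_j+e_j .
\end{equation}
The errors $e,e',e_j$ are arbitrary continuous functions of modulus at most $\frac1{100}$. Let $(q,\hat u)$ be the initial analog configuration, $\nu$ its reading, and $q^+$ the new state.

On $[0,\pi]$ we have $|z_j|<\frac14$ and $|\sigma-q|<\frac14$. So $\hat u$ is constant and $f=\nu$, which gives $|\rho(\pi)-\nu|\le\frac{1+\pi}{100}<\frac1{16}$. On $[\pi,2\pi]$ we then have $|\rho-\nu|<\frac18$. So $h=q^+$, and $\Gamma_j$ traces the required loop. Throughout $[0,2\pi]$ we have $|z_j-\Gamma_j|\le\frac18e^{-t}+\frac1{100}$, and the loops keep distance at least $1$ from $\pm1$. Thus $z_j$ follows the required homotopy class, and at $t=2\pi$
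\begin{equation}\label{step}
|\sigma-q^+|<\tfrac1{16},\quad|\rho|<L+\tfrac18,\quad|z_j|<\tfrac1{16},\quad
\mbox{and $(q^+,\hat u)$ is \emph{exactly} the successor.}
\end{equation}
The velocities $\dot z_j$ are bounded and \eqref{conn} is affine in $u$. Hence all these arcs lie in one compact set $\Lambda$, independent of the errors, on which $z_j\ne\pm1$.

Take a compact neighborhood of $\Lambda$ on which still $z_j\neq\pm1$. On it, approximate uniformly the first two right-hand sides of \eqref{steer} (without errors) by $P,P'$, and $(\partial_\vartheta\Gamma_j+\Gamma_j-z_j)/(1-z_j^2)$ by $P_j$. Here $P,P',\operatorname{Re}P_j,\operatorname{Im}P_j$ are polynomials with rational coefficients in $\cos\vartheta$, $\sin\vartheta$ and the remaining real coordinates. The system
\begin{equation}\label{poly}
\dot\vartheta=1,\quad\dot\rho=P,\quad\dot\sigma=P',\quad\dot z_j=(1-z_j^2)P_j,\quad\dot u_j=R(z_j,u_j)P_j
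\end{equation}
satisfies \eqref{conn} identically. If the approximation is good enough, it also satisfies \eqref{steer} on that neighborhood. By continuity, every solution starting from $\{0\}\times G$ stays in $\Lambda$ up to time $2\pi$ and satisfies \eqref{step}.

\smallskip
\emph{Step 4. Passage to a torus.} Let $G_0\subset G$ be the compact set where $|\sigma-q|\le\frac1{16}$, $|\rho|\le L+\frac18$, $|z_j|\le\frac1{16}$, and $(q,\hat u)$ is active with standard values. Let $K_0$ be the union of the arcs of \eqref{poly} of duration $2\pi$ that begin and end in $\{0\}\times G_0$. It is compact, and it meets $\{\vartheta=0\}$ only within $\{0\}\times G_0$.

Write each real coordinate other than $\vartheta$ as $\tan(\theta_l/2)$. This embeds the phase space in a torus $\T^m$. Multiply the vector field \eqref{poly} by a high power of $\prod_l(1+\cos\theta_l)$ to obtain a trigonometric polynomial field $V$. Multiply the real and imaginary parts of $u'u''-\beta$, for the two counters, by the same factor to obtain $J'-\beta J''$. The compact set
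\[
K_1=\{\theta_l=\pi\mbox{ for some }l\}\cup\{\vartheta=0,\ (\sigma,\rho,z,u)\notin G\}
\]
is disjoint from $K_0$. Choose a trigonometric polynomial $p$ that is positive on $K_0$ and negative on $K_1$. None of these objects depends on $k$ or $\beta$.

In case (a), Step 2 gives an analog run with standard values. By \eqref{step}, the corresponding orbit stays in $K_0$, and $u'u''=\beta$ along it. Conversely, suppose that a forward orbit stays in $\{p\ge0,\ J'=\beta J''\}$. The factor used above is bounded below on this set, so the orbit crosses $\vartheta=0$ infinitely often, each time in $G$. By \eqref{step} the crossings form an analog run. Step 2 now gives (b).
\end{proof}

\subsection{Three lemmas}

The first two lemmas will be used to construct the weight $d$.

\begin{lemma}\label{lex}
Let $\phi_1,\dots,\phi_l$ be continuous on a compact set $S_0$, and put $S_j=S_{j-1}\cap\{\phi_j=0\}$. Suppose that $\phi_j\ge0$ on $S_{j-1}$ for $j<l$, and that $\phi_l>0$ on $S_{l-1}$. Then there are $C_2,\dots,C_l>0$ such that $C\phi_1+\sum_{j\ge2}C_j\phi_j>0$ on $S_0$ for all large $C$.
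\end{lemma}

\begin{proof}
If a continuous function $\psi$ is positive on $S_j$, then by compactness $C\phi_j+\psi>0$ on $S_{j-1}$ for all large $C$. Start with $\psi=\phi_l$ and descend.
\end{proof}

\begin{lemma}\label{esc}
Let $Y$ be a complete $C^2$ vector field, and let $K$ be a compact set that contains no forward orbit. Then there is a $C^2$ function $f$ with $Y^2f>0$ on $K$. It is smooth if $Y$ is.
\end{lemma}

\begin{proof}
Let $\varphi_t$ be the flow, and let $\kappa\ge0$ be smooth with zero set $K$. By compactness there is $T>0$ such that every orbit starting in $K$ leaves $K$ before time $T$. Put $f=\frac1{4T}\int_{-T}^T(T-|t|)^2\,\kappa\circ\varphi_t\,dt$. Two integrations by parts give
\[
Y^2f=\frac1{2T}\int_{-T}^T\kappa\circ\varphi_t\,dt-\kappa,
\]
which is positive on $K$.
\end{proof}

The third lemma is an exact isometric embedding by trigonometric polynomials. Add an angle $\theta_0$ to the coordinates $\theta_1,\dots,\theta_m$ of $\T^m$, and regard $V,p,J',J''$ as independent of $\theta_0$. Let $\mathcal L\subset\Z^{m+1}$ consist of the basis vectors $e_i$ and the vectors $e_i\pm e_j$, $i<j$. The forms $(\ell\cdot d\theta)^2$, $\ell\in\mathcal L$, span all quadratic forms.

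\begin{lemma}\label{emb}
There are a rational $\varepsilon>0$, an integer $R_0\geq1$ and a trigonometric polynomial map $F:\T^{m+1}\to\R^N$ such that
\[
|dF|^2=g:=d\theta_0^2+\sum_{j=1}^m(d\theta_j-\varepsilon V_j\,d\theta_0)^2,\qquad|F|^2=R_0^2-\varepsilon p .
\]
Moreover, for each $\ell\in\mathcal L$, two of the coordinates of $F$ are $t_\ell\cos(\ell\cdot\theta)$ and $t_\ell\sin(\ell\cdot\theta)$, with $t_\ell>0$ rational.
\end{lemma}

\begin{proof}
Let $\mathcal C$ be the set of pairs $(|dF|^2,|F|^2)$, where $F$ is a trigonometric polynomial map into any Euclidean space. Juxtaposing maps shows that $\mathcal C$ is closed under addition. It is closed under multiplication by a positive rational $i/j$: take $ij$ copies of $F/j$.

We claim that every pair consisting of a quadratic form and a function, with trigonometric polynomial coefficients, differs from an element of $\mathcal C$ by a constant pair. Let $k,l\in\Z^{m+1}$ with $l\ne0$, and let $\zeta\in\{\pm1,\pm\ii\}$. The map $e^{\ii k\cdot\theta}+\zeta e^{\ii(k+l)\cdot\theta}$ into $\C=\R^2$ gives, up to a constant, the pair
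\[
2\operatorname{Re}(\zeta e^{\ii l\cdot\theta})\,\Big((k\cdot d\theta)\big((k+l)\cdot d\theta\big),\ 1\Big).
\]
For fixed $l$, the pairs in the large brackets span all constant rational pairs. Indeed, a linear functional annihilating them is given by a symmetric matrix $S$ and a number $s$ with $Sk\cdot(k+l)+s=0$ for all $k$, and this forces $S=0$ and $s=0$. Both signs of $\zeta$ are available, so the claim follows by summing over Fourier modes.

Write $g=|d\theta|^2+\varepsilon h_1+\varepsilon^2h_2$, and apply the claim to $(h_1,-p)$ and $(h_2,0)$. For each rational $\varepsilon>0$ we obtain a map with
\[
|dF|^2=g-g_\varepsilon,\qquad|F|^2=\mathrm{const}-\varepsilon p,
\]
where $g_\varepsilon$ is a constant rational form tending to $|d\theta|^2$ as $\varepsilon\to0$. The form $|d\theta|^2$ is a combination of all the $(\ell\cdot d\theta)^2$, $\ell\in\mathcal L$, with positive coefficients. Since these forms span, the same holds for $g_\varepsilon$, with rational coefficients, when $\varepsilon$ is small. Appending copies of maps $t_\ell e^{\ii\ell\cdot\theta}$ therefore gives $|dF|^2=g$. Finally, append constant coordinates to make the constant in $|F|^2$ the square of a positive integer.
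\end{proof}

\subsection{Proof of Theorem \ref{main}}

Put $n_0=N+1$. Appending zero coordinates to $F$, we may assume that $n=N+1$. Write $x=(x_1,w)\in\R\times\R^N$. We work in the ball of radius $R_0$. Replacing $a(x,\beta)$ by $a(R_0x,\beta)$ at the end gives the statement for the unit ball.

The map $F$ is an embedding. Let $Z$ be its image, and put
\[
Y=\partial_{\theta_0}+\varepsilon V,\qquad W=Y^2F .
\]
We have $g(Y,\cdot)=d\theta_0$ and $g(Y,Y)=1$. Thus $Y$ is locally a gradient of unit length, and its orbits are geodesics of $g$. Since $F$ is isometric, $W$ is normal to $Z$.

For $\ell\in\mathcal L$, let $w_\ell\in\R^2$ be the pair of coordinates from Lemma \ref{emb}, divided by $t_\ell$. Given a trigonometric polynomial $\phi$, write it as a polynomial in the pairs $(\cos\theta_i,\sin\theta_i)$, and substitute $\frac12(3-|w_{e_i}|^2)w_{e_i}$ for the $i$-th pair. This gives a polynomial $\widetilde\phi(w)$ with $\widetilde\phi\circ F=\phi$. On the unit circle, the differential of the substitution is the projection onto the tangent line. Hence at points of $Z$ the range of $d\widetilde F$ is tangent to $Z$. Define
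\[
b=-2\,\widetilde W\cdot(w-\widetilde F),\qquad
\Phi=|w-\widetilde F|^2+\sum_{i=0}^m\big(|w_{e_i}|^2-1\big)^2 .
\]
On $Z$ we have $b=0$ and, because $W$ is normal, $\nabla b=-2W$. The zero set of $\Phi$ is $Z$. At points of $Z$, the Hessian of $\Phi$ is nonnegative and its kernel is the tangent space of $Z$.

We now set
\begin{equation}\label{coef}
a(x,\beta)=1+(1-\eta\Phi)^{j}\,b-\eta\,x_1\Big(\Phi+\big|\widetilde{J'}-\beta\widetilde{J''}\big|^2\Big).
\end{equation}
Choose the rational $\eta>0$ so small that, for $|x|\le R_0$ and $\beta\in[0,1]$, we have $\eta\Phi\le1$ and the last term has modulus at most $\delta/2$. Since $b$ vanishes where $\Phi$ does, the middle term tends to $0$ uniformly on the ball as $j\to\infty$. Fix $j$ so that its modulus is at most $\delta/2$. Then $|a-1|\le\delta$ and $a_{x_1}\le0$. Moreover,
\begin{equation}\label{onZ}
a=1,\quad\nabla a=(0,-2W(\theta))\qquad\mbox{when }w=F(\theta)\mbox{ and }J'(\theta)=\beta J''(\theta).
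\end{equation}

Given $M$, let $k=k(M)$ and compute a rational $\beta=\beta_M$ with $0.9\le\beta\lambda^{-k}\le1.1$. In view of (F1), it suffices to treat the following two cases.

\begin{proof}[Case 1: if $M$ does not halt, then \eqref{wave} is not controllable]
By Lemma \ref{aut} and Proposition \ref{flow}(a), there is a forward orbit $\theta(t)$ of $Y$ on which $p>0$ and $J'=\beta J''$. Put
\[
x(t)=\big(0,F(\theta(t))\big),\qquad\xi(t)=\big(0,YF(\theta(t))\big).
\]
Then $|\xi|=1$, and \eqref{onZ} gives $\dot x=a\xi$ and $\dot\xi=(0,W)=-\frac12|\xi|^2\nabla a$. So $x(t)$ is a ray. It satisfies $|x(t)|^2=R_0^2-\varepsilon p<R_0^2$ for all $t\ge0$. By (F2), the equation is not controllable in any time.
\end{proof}

\begin{proof}[Case 2: if $M$ halts, then Condition \ref{con} holds]
By Lemma \ref{aut} and Proposition \ref{flow}(b), the compact set $K=\{p\ge0,\ J'=\beta J''\}\subset\T^{m+1}$ contains no forward orbit of $Y$. On $S_0=\{|x|\le R_0,\ a|\xi|^2=1\}$ define
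\[
\cN_f=D^2f(\xi,\xi)-\frac{\nabla a\cdot\nabla f}{2a^2}.
\]
A direct computation gives, on $S_0$,
\begin{equation}\label{BN}
\cB_{e^{\mu f}}=\mu e^{\mu f}\Big[a^2\cN_f+a(\nabla a\cdot\xi)(\nabla f\cdot\xi)+\mu a^2(\nabla f\cdot\xi)^2\Big].
\end{equation}
We shall apply Lemma \ref{lex} to $\phi_i=\cN_{f_i}$ for four functions $f_i$. Write $\xi=(\xi_1,\xi')$.

Take $f_1=x_1$. Then $\cN_{f_1}=-a_{x_1}/(2a^2)\ge0$. By \eqref{coef}, on its zero set $S_1$ we have $w=F(\theta)$ with $J'=\beta J''$. Since $|F(\theta)|\le R_0$, we also have $p(\theta)\ge0$. So $\theta\in K$, and \eqref{onZ} applies.

Take $f_2=x_1^2+\Phi(w)$. On $S_1$ we get $\cN_{f_2}=2\xi_1^2+D^2\Phi(\xi',\xi')\ge0$. On its zero set $S_2$ we have $\xi=(0,dF(v))$ for a vector $v$ with $g(v,v)=1$.

The form $Q=g-d\theta_0^2$ is nonnegative, and its kernel is $\R Y$. Write $Q=\sum_{\ell\in\mathcal L}c_\ell(\theta)(\ell\cdot d\theta)^2$ with trigonometric polynomials $c_\ell$, and take
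\[
f_3=\tfrac12\sum_{\ell\in\mathcal L}\widetilde{c_\ell}(w)\big(|w_\ell|^2-1\big).
\]
This function vanishes on $Z$, and $D^2f_3(dF(v),dF(v))=Q(v)$. Differentiating $f_3\circ F=0$ twice along $Y$ gives $W\cdot\nabla f_3=-Q(Y)=0$. Hence on $S_2$ we get $\cN_{f_3}=Q(v)\ge0$. On its zero set $S_3$ we have $v=\pm Y$.

Finally, by Lemma \ref{esc} there is a smooth $f_4(w)$ with $Y^2(f_4\circ F)>0$ on $K$. On $S_3$,
\[
\cN_{f_4}=D^2f_4(YF,YF)+W\cdot\nabla f_4=Y^2(f_4\circ F)>0 .
\]

Lemma \ref{lex} now gives $f=Cx_1+C_2f_2+C_3f_3+C_4f_4$ with $\cN_f>0$ on $S_0$. Increasing $C$, we also have $f_{x_1}>0$ on the closed ball. By \eqref{BN}, $d=e^{\mu f}$ satisfies Condition \ref{con} for large $\mu$.
\end{proof}

\begin{proof}[Proof of Corollaries \ref{cor1} and \ref{cor2}]
An algorithm for either property would decide the halting problem. So would a decidable sufficient condition that misses only finitely many $\beta$ satisfying Condition \ref{con}, after we correct it at those values. This proves Corollary \ref{cor1}.

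Suppose that $\tau$ bounds the control time. Run $M$, and in parallel search for rational data $(x,\xi)$ with $a|\xi|^2>1$ whose Hamiltonian trajectory stays over $\Omega$ during $[0,\tau(\beta_M)]$. This is an open property, and numerical integration with error bounds certifies it whenever it holds. If $M$ does not halt, the search succeeds by Case 1. If the search succeeds, then by (F2) the equation is not controllable in time $\tau(\beta_M)$. It is then not controllable at all, so $M$ does not halt. We would thus decide the halting problem.

Lastly, the existence of a real polynomial $d$ of a given degree satisfying Condition \ref{con} is decidable by \cite{Tar}. A computable bound on the degree would therefore contradict Corollary \ref{cor1}.
\end{proof}

\subsection{Proof of Theorem \ref{four}}

We use the theorem of Kari and Ollinger \cite{KO} that \emph{immortality is undecidable for reversible Turing machines}. Each instruction of such a machine changes the state, and either moves the head without reading or replaces a specified scanned letter by another. Two instructions with the same source state are both replacements and read different letters. Two instructions with the same target state are both replacements and write different letters.

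\emph{Step 1. A map of rectangles.} Let the alphabet be $\{1,\dots,l\}$, and put $\psi_i(t)=(2i-1+t)/(2l+1)$. The intervals $\psi_i([0,1])$ are disjoint. Take disjoint unit squares in the plane, one for each state. Following \cite{Moo}, we represent each instruction by maps from the square of its source to the square of its target:
\begin{itemize}
\item replacing $i$ by $j$ is $(y_1,\psi_i(y_2))\mapsto(y_1,\psi_j(y_2))$;
\item a right move consists of the maps $(y_1,\psi_i(y_2))\mapsto(\psi_i(y_1),y_2)$, $1\le i\le l$;
\item a left move consists of the maps $(\psi_i(y_1),y_2)\mapsto(y_1,\psi_i(y_2))$, $1\le i\le l$.
\end{itemize}
We obtain affine maps $T_i$, with positive diagonal linear parts, defined on disjoint closed rectangles $Q_i$. By reversibility the images $T_iQ_i$ are disjoint too. The itinerary argument in Step 2 of Proposition \ref{flow} shows that this partial map has an infinite forward orbit if and only if the machine is immortal.

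Choose invertible affine maps $T_i^t$, $0\le t\le1$, semialgebraic and $C^{r+1}$ in $t$, equal to the identity near $t=0$ and to $T_i$ near $t=1$, such that the sets $T_i^tQ_i$ are disjoint for each $t$. To do so, shrink the rectangles about their centers, move the centers without collisions, and expand again.

\emph{Step 2. Suspension.} Use cylindrical coordinates $(\varrho,\vartheta,x_4)$ in the space of $x'=(x_2,x_3,x_4)$. After a similarity, all the moving rectangles lie in $\{\varrho>0,\ \varrho^2+x_4^2<1\}$. Let $K$ be the compact set swept out by $\bigcup_iT_i^{\tan\vartheta}Q_i$ for $0\le\vartheta\le\pi/4$, and by $\bigcup_iT_iQ_i$ for $\pi/4\le\vartheta\le2\pi$.

Choose a field $X$ tangent to the half-planes $\{\vartheta=\mathrm{const}\}$, vanishing outside $0<\vartheta<\pi/4$, and equal on each moving rectangle to its velocity with respect to $\vartheta$. Put $Y=\partial_\vartheta+X$. Then $K$ contains a forward orbit of $Y$ if and only if the machine is immortal.

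Choose $\kappa\ge0$ with zero set $K$. Choose also $\chi\ge0$, equal to $1$ near $K$, with compact support disjoint from the axis. The objects $X,\kappa,\chi$ can be taken semialgebraic and $C^r$, since every closed semialgebraic set is the zero set of a $C^r$ semialgebraic function \cite{DM}. The requirements on $T_i^t,X,\kappa,\chi$ are first-order statements about real numbers. So suitable formulas can be found by enumeration and Tarski's algorithm.

Define
\[
E=\chi\,(\partial_\varrho\otimes\partial_\varrho+\partial_{x_4}\otimes\partial_{x_4})+\kappa I_3,\qquad
A=\operatorname{diag}\big(1,\ \chi\,Y\otimes Y+(2-x_1)E,\ I_{n-4}\big).
\]
This matrix is computable from the machine. It is semialgebraic, $C^r$ and positive definite on $\Ob$, and $A_{x_1}\le0$.

\emph{Step 3. The two cases.} Let $\xi'$ be the covector dual to $x'$. For $\xi'\ne0$, we have $E\xi'\cdot\xi'=0$ exactly when $x'\in K$ and $\xi'\in\R\,d\vartheta$. At such points this nonnegative function vanishes together with its differential. Consider a point with $x'\in K$, $\xi'=\pm d\vartheta$ and all other components of $\xi$ zero. There Hamilton's equations are those of $\frac12(\xi'\cdot Y)^2$: the velocity is $\pm Y$, and the cylindrical components of $\xi$ have derivative zero.

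If the machine is immortal, a forward orbit of $Y$ in $K$, with the other coordinates equal to zero, is therefore a ray that stays in $\Omega$. By (F2), the equation is not controllable, and by (F1), Condition \ref{con} fails.

Otherwise apply Lemma \ref{lex} on $S_0=\{x\in\Ob,\ A\xi\cdot\xi=1\}$ to $\cB_{f_1},\cB_{f_2},\cB_{f_3}$. Here $f_1=x_1$, $f_2=x_1^2+\sum_{j\ge5}x_j^2$, and $f_3(x')$ is given by Lemma \ref{esc} for $\chi Y$ and $K$. We have
\[
\cB_{f_1}=\tfrac12E\xi'\cdot\xi'\ge0\ \mbox{ on }S_0,\qquad
\cB_{f_2}=2\xi_1^2+2\sum_{j\ge5}\xi_j^2\ge0\ \mbox{ on }S_1 .
\]
The set $S_2$ consists of points of the kind considered above. Since $\kappa$ and $d\kappa$ vanish on $K$, we get $\cB_{f_3}=Y^2f_3>0$ there. For large $C$, the function $d=Cx_1+C_2f_2+C_3f_3$ has no critical point and satisfies Condition \ref{con}. By (F1), the equation is controllable.

Each of the two properties is thus equivalent to the machine not being immortal, and both are undecidable.\qed

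\section{Examples and Comments}\label{comments}

We first compare Theorem \ref{main} with the criterion \eqref{liu}. For every small $\epsilon>0$ and every $\beta\in[0,1]$, the coefficient $a(x,\beta)-\epsilon x_1$ satisfies \eqref{liu}, so its equation is controllable. The undecidable family thus lies on the boundary of the class treated in \cite{Liu}. Rays can be trapped only where $a_{x_1}$ vanishes, and this set has room for an arbitrary computation. Here is the mechanism in its simplest form.

\begin{example}
Let $n=3$, $w=(x_2,x_3)$ and
\[
a=\tfrac12+8|w|^4-\tfrac1{20}\,x_1(4|w|^2-1)^2 .
\]
Then $a>0$ and $a_{x_1}\le0$ on $\Ob$, with $a_{x_1}=0$ only on the cylinder $|w|=\frac12$. There $a=1$ and $\nabla a=(0,8w)$. Hence $(0,\frac12\cos2t,\frac12\sin2t)$ is a ray, and the equation is not controllable. In \eqref{coef}, this circle is replaced by the torus $Z$, and the rotation by the flow of $Y$.
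\end{example}

\begin{remark}
For polynomial coefficients, Condition \ref{con} can always be confirmed when it is true. It is open in $d$ for the $C^2$ topology, so one may enumerate the polynomials $d$ with rational coefficients and test each one by \cite{Tar}. Together with Theorem \ref{main}, this shows that for $n\ge n_0$ the problem is exactly as hard as the halting problem. What cannot be done in general is to confirm that no weight exists.
\end{remark}

We turn to earlier work on undecidability. Moore \cite{Moo} represented Turing machines by piecewise affine maps, and Blondel et al.\ \cite{BBKPT} deduced from Hooper's theorem that mortality of such maps is undecidable. Universal computation has been realized in ray tracing \cite{RTY}, in polynomial differential equations \cite{GCB}, in smooth potential wells \cite{Tao} and in Euler flows \cite{CMPP}. These four works follow the trajectory of a prescribed initial point. Controllability depends on all rays at once, including those that encode nothing. For the same reason it is not enough to compactify a simulation with unbounded variables, since this creates invariant sets at infinity.

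The closest recent results are those of Korda \cite{Kor} and of Shevchenko, Liu and Liu \cite{SLL}. They prove the undecidability of Lyapunov stability and of global asymptotic stability for homogeneous polynomial vector fields. We do not use them. We know of no earlier undecidability result for the controllability of wave equations or for Condition \ref{con}.

Several of our tools are borrowed. The two-phase clock in \eqref{steer} is Branicky's device \cite{Bra}, and its robustness under approximation is exploited in \cite{GCB}. The idea of realizing a flow by a suitable metric, an isometric embedding and a prescribed normal derivative of a potential comes from Tao \cite{Tao}, who uses Nash's theorem in the smooth category. Lemma \ref{esc} is a version of the classical construction of escape functions \cite{DH}. The exponential convexification \eqref{BN} is standard and is also the tool of \cite{Liu}. What we add is the exact memory \eqref{conn}, the reduction to one parameter, the polynomial embedding of Lemma \ref{emb}, and the use of weak monotonicity to produce a weight whenever the machine halts.

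\begin{remark}
We have not estimated $n_0$, which depends on the degree of the approximations in \eqref{poly}. Our results say nothing about dimensions two and three, or about polynomial coefficients in dimensions below $n_0$.
\end{remark}

\begin{thebibliography}{99}

\bibitem{BLR} C.~Bardos, G.~Lebeau and J.~Rauch, \emph{Sharp sufficient conditions for the observation, control and stabilization of waves from the boundary}, SIAM J. Control Optim., \textbf{30} (1992), 1024--1065.

\bibitem{BBKPT} V.~D.~Blondel, O.~Bournez, P.~Koiran, C.~H.~Papadimitriou and J.~N.~Tsitsiklis, \emph{Deciding stability and mortality of piecewise affine dynamical systems}, Theoret. Comput. Sci., \textbf{255} (2001), 687--696.

\bibitem{Bra} M.~S.~Branicky, \emph{Universal computation and other capabilities of hybrid and continuous dynamical systems}, Theoret. Comput. Sci., \textbf{138} (1995), 67--100.

\bibitem{CMPP} R.~Cardona, E.~Miranda, D.~Peralta-Salas and F.~Presas, \emph{Constructing Turing complete Euler flows in dimension 3}, Proc. Natl. Acad. Sci. USA, \textbf{118} (2021), e2026818118.

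\bibitem{DM} L.~van den Dries and C.~Miller, \emph{Geometric categories and o-minimal structures}, Duke Math. J., \textbf{84} (1996), 497--540.

\bibitem{DH} J.~J.~Duistermaat and L.~H\"ormander, \emph{Fourier integral operators II}, Acta Math., \textbf{128} (1972), 183--269.

\bibitem{DZZ} T.~Duyckaerts, X.~Zhang and E.~Zuazua, \emph{On the optimality of the observability inequalities for parabolic and hyperbolic systems with potentials}, Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire, \textbf{25} (2008), 1--41.

\bibitem{FYZ} X.~Fu, J.~Yong and X.~Zhang, \emph{Exact controllability for multidimensional semilinear hyperbolic equations}, SIAM J. Control Optim., \textbf{46} (2007), 1578--1614.

\bibitem{GCB} D.~S.~Gra\c ca, M.~L.~Campagnolo and J.~Buescu, \emph{Computability with polynomial differential equations}, Adv. in Appl. Math., \textbf{40} (2008), 330--349.

\bibitem{Hoo} P.~K.~Hooper, \emph{The undecidability of the Turing machine immortality problem}, J. Symbolic Logic, \textbf{31} (1966), 219--234.

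\bibitem{KO} J.~Kari and N.~Ollinger, \emph{Periodicity and immortality in reversible computing}, in MFCS 2008, Lecture Notes in Comput. Sci. 5162, Springer, 2008, 419--430.

\bibitem{Kor} M.~Korda, \emph{Lyapunov stability of polynomial vector fields is undecidable}, arXiv:2609.22058.

\bibitem{Liu} Y.~Liu, \emph{Some sufficient conditions for the controllability of wave equations with variable coefficients}, arXiv:1211.4148.

\bibitem{MZ} F.~Maci\`a and E.~Zuazua, \emph{On the lack of observability for wave equations: a Gaussian beam approach}, Asymptot. Anal., \textbf{32} (2002), 1--26.

\bibitem{Moo} C.~Moore, \emph{Generalized shifts: unpredictability and undecidability in dynamical systems}, Nonlinearity, \textbf{4} (1991), 199--230.

\bibitem{Ral} J.~Ralston, \emph{Gaussian beams and the propagation of singularities}, in Studies in Partial Differential Equations, MAA Stud. Math. 23, 1982, 206--248.

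\bibitem{RTY} J.~H.~Reif, J.~D.~Tygar and A.~Yoshida, \emph{Computability and complexity of ray tracing}, Discrete Comput. Geom., \textbf{11} (1994), 265--288.

\bibitem{SLL} I.~O.~Shevchenko, J.~Liu and X.~Liu, \emph{Global asymptotic stability of homogeneous polynomial vector fields is undecidable}, arXiv:2610.12434.

\bibitem{Tao} T.~Tao, \emph{On the universality of potential well dynamics}, Dyn. Partial Differ. Equ., \textbf{14} (2017), 219--238.

\bibitem{Tar} A.~Tarski, \emph{A Decision Method for Elementary Algebra and Geometry}, 2nd ed., University of California Press, 1951.

\bibitem{Yao} P.~F.~Yao, \emph{On the observability inequalities for exact controllability of wave equations with variable coefficients}, SIAM J. Control Optim., \textbf{37} (1999), 1568--1599.

\end{thebibliography}
\end{document}
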